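# Exact Sampling from Normalized Densities without a Hat Function, with a Sharp Smoothness Threshold for Bounded Expected Cost

Claude

*Autonomous unpublished manuscript*

A generator is presented that is exact for every normalized density on $\mathbb R^d$ and needs only a routine that evaluates the density. Regularity affects its cost but never its correctness. Cost is measured by the number of density evaluations. We show that any adaptive procedure that supplies control variates and importance densities for Monte Carlo integration can be turned into such a generator. If $\varepsilon_k$ is the standard error bound of the procedure for a budget of $2^k$ evaluations, the expected cost per variate is at most $1+100\sum_k 2^k\varepsilon_k$. On the unit cube the expected cost is thus bounded on every Hölder–Zygmund ball of order $s>d/2$, whose radius need not be known. It is also finite for sufficiently smooth densities with finitely many power-type poles of unknown number, position and order. The threshold is sharp: every generator that is exact for all smooth densities has unbounded expected cost on each ball of order $s\le d/2$. An analogous barrier holds for monotone densities of unknown height when $d\ge3$.

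Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: universal method, black-box algorithm, unbounded densities, control variates, lower bounds

## 1. INTRODUCTION

An automatic generator is correct only if the density satisfies certain conditions, and it is left to the user to verify them. Poles make this task especially delicate, since a large mass can sit in a region that the setup never inspects. Hörmann et al. [2007] developed inverse transformed density rejection for monotone densities with a pole at a known position. For users who cannot verify the conditions they propose to compare hat and density at generation time. They point out that this gives no full guarantee, and that their setup fails for a pole like $1/(x\log^2x)$. This raises two questions. Can a generator be exact whether or not any condition holds? And if so, can its expected cost be finite?

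The usual exact methods rely on guaranteed information, such as a shape constraint, a bound, or the distribution function [Devroye 1986; 1997; 2026; Chewi et al. 2022]. Methods that estimate or avoid the rejection constant are approximate, or are correct only with high probability [Caffo et al. 2002; Erraqabi et al. 2016; Shin et al. 2026]. That a normalized density can in principle be sampled without a hat is implicit in the theory of shift couplings and extra head rules [Thorisson 1996; Holroyd and Peres 2005]: the weights of independent proposals are balanced against unit demands. However, the search length of such rules has infinite mean already for coin tosses [Liggett 2002].

In this paper we answer both questions for normalized densities in any dimension. Our main result, Theorem 4, converts any adaptive control variate method into a generator that is exact for all densities. Its expected cost is finite when the integration error decreases a little faster than $1/n$ in the number $n$ of evaluations. Theorem 9 shows that this restriction is real. For smooth densities it locates the threshold exactly, at smoothness $d/2$. We are not aware of earlier results of either kind.

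Two ideas are borrowed. Matching supply and demand in nested blocks is familiar from random matching [Ajtai et al. 1984; Holroyd et al. 2009]. Subtracting an approximation before integrating, and proving lower bounds with bumps of random sign, go back to Bakhvalov [1959]. The new step is a move that lets the matching change its control variate from one scale to the next without disturbing the output distribution.

Section 2 fixes the model and explains the difficulty caused by poles. Section 3 develops the method and proves the upper and lower bounds. Section 4 gives a simple variant on regular grids and returns to the run-time check of a hat.

## 2. MONTE CARLO INTEGRATION AND FITTING PROCEDURES

A *density* is a measurable function $f\ge0$ with $\int f=1$ on a known domain in $\mathbb R^d$. The value $\infty$ is allowed. A *generator* is a randomized algorithm that evaluates $f$ at adaptively chosen points. It is *exact* for $f$ if it halts almost surely and its output has density $f$. Its cost $N$ is the number of evaluations of $f$. Real arithmetic is exact, and computations with functions that are already known are not counted. When $\mathrm EN$ may be infinite we measure cost by the truncated mean $\mathrm E\min(N,n)$. We write $u^\pm=\max(\pm u,0)$.

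For an integrable function $e$ and an intensity $\lambda\ge0$ let

$$\|e\|_\lambda=\inf_{e=e_1+e_2}\Big\{\int|e_1|+\Big(\int e_2^2/\lambda\Big)^{1/2}\Big\},$$

where $0/0=0$. This norm does not increase when $\lambda$ increases, and $\|e\|_\lambda\le\|e\|_1$. It bounds the error of importance sampling, also when the variance is infinite.

LEMMA 1. *Let $n=\int\lambda\in[1,\infty)$. Then $\|e\|_1\le\sqrt n\,\|e\|_\lambda$. If moreover $\lambda>0$, $\int e=0$, and $\Pi$ is a Poisson process with intensity $\lambda$, then $Z=\sum_{x\in\Pi}e(x)/\lambda(x)$ satisfies $\mathrm EZ^+=\mathrm EZ^-\le\|e\|_\lambda$.*

PROOF. The first claim is the Cauchy–Schwarz inequality. For the second, the centered sum for $e_1$ has mean absolute value at most $2\int|e_1|$, and the sum for $e_2$ has variance $\int e_2^2/\lambda$. Hence $\mathrm E|Z|\le2\|e\|_\lambda$, while $\mathrm EZ=0$. □

We also need the Mecke formula [Last and Penrose 2017, Thm. 4.1]. For measurable $\varphi\ge0$,

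$$\mathrm E\sum_{x\in\Pi}\varphi(x,\Pi)=\int\mathrm E\,\varphi(x,\Pi\cup\{x\})\,\lambda(x)\,dx. \tag{1}$$

A *fitting procedure* works in stages $k=0,1,\dots$. Stage $k$ returns an integrable function $h_k\ge0$, the control variate, and a density $q_k$, the importance density. Stage 0 is a setup whose evaluations, if any, are counted separately. Stage $k\ge1$ may use $2^k$ new evaluations of $f$, chosen by any deterministic adaptive rule. The *error* of stage $k$ is

$$\varepsilon_k=\|f-h_k\|_{2^kq_k}\ \le\ 2^{-k/2}\Big(\int (f-h_k)^2/q_k\Big)^{1/2}. \tag{2}$$

Nothing is assumed about the quality of the fit, and the generator does not know $\varepsilon_k$.

### 2.1 Poles and Missing Mass

A generator that allows for an unseen pole must keep searching for it with the right probability.

LEMMA 2. *Let $g\ge0$ and $\int g=1-\eta<1$. Suppose a generator is exact for densities $f_1,f_2,\dots$, where $f_j=g$ outside a set $E_j$ and every point lies in only finitely many $E_j$. When run on $g$, the generator makes infinitely many evaluations with probability at least $\eta$.*

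PROOF. Use the same random numbers for all inputs. If the run on $g$ makes finitely many evaluations, it coincides with the run on $f_j$ for all large $j$. Apart from a null event it therefore halts, and its output lies outside $E_j$ for all large $j$. By Fatou's lemma the probability of this is at most $\liminf_j\int_{E_j^c}f_j\le1-\eta$. □

The same argument shows that the normalization cannot be dropped. Suppose a generator accepted arbitrary multiples of monotone densities on $(0,\infty)$. Compare a monotone density $g$ with $g+j\mathbf 1_{(0,1/j)}$, which has mass 2. The run on $g$ could then halt with probability at most $1/2$, a contradiction. Related impossibility results for nonnegative unbiased estimators are due to Jacob and Thiery [2015].

## 3. SAMPLING BY BALANCING

### 3.1 The Main Idea

Draw $x$ from a density $H_0$ and accept it with probability $\min(1,f(x)/H_0(x))$. The rejected proposals form an unmet demand $(f-H_0)^-$, and the part of $f$ not yet produced is an unused supply $(f-H_0)^+$. Since $f$ is normalized, both have the same mass. We match them within larger and larger samples. What remains unmatched in a sample is just the error of an integration rule.

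We first describe the matching abstractly. *Layer* $k$ is a $\sigma$-finite measure space $(\Omega_k,\mu_k)$, and layer 0 is the domain of $f$ with Lebesgue measure. For $k\ge1$ there are a probability kernel $U_k$ leading up and a finite kernel $V_k$ leading down, with

$$\mu_{k-1}(d\xi)\,U_k(\xi,d\omega)=\mu_k(d\omega)\,V_k(\omega,d\xi). \tag{3}$$

We are also given integrable *corrections* $D_k$ on $\Omega_k$ with $\int D_k\,d\mu_k=0$. Define supply $S_k$, demand $R_k$ and balance $M_k=S_k-R_k$ by $S_0=f$, $R_0=H_0$ and

$$S_k=V_kM_{k-1}^++D_k^+,\qquad R_k=V_kM_{k-1}^-+D_k^-\qquad(k\ge1).$$

Here $V_ku(\omega)=\int u(\xi)V_k(\omega,d\xi)$, so that $M_k=V_kM_{k-1}+D_k$. All these functions are integrable by (3).

The generator is a walk whose states are *requests* and *grants*.

1. Start with a request in layer 0 at a point drawn from $H_0$.
2. From a request at $\omega$ in layer $k$, *ascend* with probability $M_k^-(\omega)/R_k(\omega)$: move to a request in layer $k+1$ drawn from $U_{k+1}(\omega,\cdot)$. Otherwise move to a grant at $\omega$.
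3. From a grant at $\omega$ in layer $k\ge1$, *jump* with probability $D_k^+(\omega)/S_k(\omega)$: move to a request in layer $k$ drawn from the law proportional to $D_k^-\mu_k$. Otherwise *descend*: move to a grant in layer $k-1$ drawn from the law proportional to $M_{k-1}^+(\xi)V_k(\omega,d\xi)$.
4. At a grant at $x$ in layer 0, return $x$.

A correction creates equal amounts of artificial supply and demand, and the jump connects the two.

THEOREM 3. *The expected number of ascents from layer $k$ is at most $\int M_k^-d\mu_k$. The expected counting measure of the landing points of jumps in layer $k$ is at most $D_k^-\mu_k$. If $\int M_k^-d\mu_k\to0$, the generator is exact.*

PROOF. Let $\alpha_k^t$ and $\beta_k^t$ be the expected counting measures of requests and grants in layer $k$ among the first $t$ states. We show by induction on $t$ that

$$\alpha_k^t\le R_k\mu_k,\qquad\beta_k^t\le S_k\mu_k\qquad\text{for all }k. \tag{4}$$

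In particular the denominators in Steps 2 and 3 are almost surely positive. The claim holds for $t=1$. Assume it for $t$ and consider the successors of the first $t$ states.

The only request in layer 0 is the initial one. Ascents leave layer $k-1$ with measure at most $M_{k-1}^-\mu_{k-1}$. By (3) they arrive with measure at most $(V_kM_{k-1}^-)\mu_k$. The expected number of jumps in layer $k$ is at most $\int D_k^+d\mu_k=\int D_k^-d\mu_k$, so they land with measure at most $D_k^-\mu_k$. Together this gives $\alpha_k^{t+1}\le R_k\mu_k$.

Grants that follow requests have measure at most $(R_k-M_k^-)\mu_k$. Grants that follow descents have measure at most

$$M_k^+(\xi)\int_\omega\mu_{k+1}(d\omega)V_{k+1}(\omega,d\xi)=M_k^+(\xi)\mu_k(d\xi).$$

The sum is $(R_k+M_k)\mu_k=S_k\mu_k$. This proves (4), and letting $t\to\infty$ gives the first two claims.

By (4) each layer is visited only finitely often, almost surely. A walk that never halts must therefore ascend from every layer, and this has probability at most $\inf_k\int M_k^-d\mu_k=0$. Finally, (4) for $k=0$ shows that the law of the output is at most $f(x)\,dx$. Both measures have mass one, so they are equal. □

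### 3.2 Selecting the Layers

We now use the corrections to exchange control variates, and nested Poisson samples to exchange importance densities.

THEOREM 4. *For every fitting procedure there is a generator that is exact for every density $f$ and satisfies, for all $K\ge0$,*

$$\mathrm E\min(N,2^K)\le1+100\sum_{k=0}^K2^k\varepsilon_k .$$

*In particular $\mathrm EN\le1+100\sum_{k\ge0}2^k\varepsilon_k$. The count $N$ includes the evaluations of all stages $k\ge1$ that are run.*

PROOF. *Intensities.* Fix a strictly positive density $q_*$. Let $H_k=h_k/\int h_k$, or $H_k=q_*$ if $\int h_k=0$. Put

$$\lambda_k=\sum_{j=0}^k2^j(q_j+H_j+q_*),\qquad n_k=\int\lambda_k<6\cdot2^k,\qquad\delta_k=\|f-H_k\|_{\lambda_k}.$$

Since $\lambda_k\ge2^kH_k$ we have $\|H_k\|_{\lambda_k}\le2^{-k/2}$. With Lemma 1 this yields

$$\delta_k\le\varepsilon_k+\Big|\int h_k-1\Big|\,2^{-k/2}\le\varepsilon_k+2^{-k/2}\|f-h_k\|_1\le2\varepsilon_k. \tag{5}$$

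Splitting $f$ at the level $cq_*$, for any $c>0$, gives a second bound:

$$\delta_k\le\int(f-cq_*)^++(\sqrt c+1)2^{-k/2}.$$

Hence $\delta_k\to0$ for every density, however poor the fit may be.

*Layers.* For $k\ge1$ let $\mu_k$ be the law of a Poisson process of rate one on the region $G_k=\{(x,y):0\le y<\lambda_k(x)\}$. Sums over a sample $\omega$ refer to the $x$-coordinates of its points.

Let $V_1(\omega,\cdot)$ put mass $1/\lambda_1(x)$ on each such $x$. Let $U_1(x,\cdot)$ be the law of a sample from $\mu_1$ with the point $(x,Y)$ added, where $Y$ is uniform on $[0,\lambda_1(x))$. Then (3) is the Mecke formula.

For $k\ge2$ let $\tau_t$ shift each $(x,y)\in G_k$ to $(x,\,y+t\lambda_k(x)\bmod\lambda_k(x))$, and let $T$ be uniform on $[0,1)$. Let $V_k(\omega,\cdot)$ be the law of $(\tau_T\omega)\cap G_{k-1}$. Let $U_k(\xi,\cdot)$ be the law of $\tau_{-T}(\xi\cup\Pi)$, where $\Pi$ is an independent Poisson process of rate one on $G_k\setminus G_{k-1}$. As $\tau_t$ preserves volume, for $\omega\sim\mu_k$ the sample $\tau_T\omega$ is Poisson and independent of $T$. This proves (3).

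Choose the corrections

$$D_k(\omega)=\sum_{x\in\omega}\frac{H_{k-1}(x)-H_k(x)}{\lambda_k(x)},$$

which have mean zero. For $k\ge2$ the kernel $V_k$ retains $x$ with probability $\lambda_{k-1}(x)/\lambda_k(x)$. Induction therefore gives

$$M_k(\omega)=\sum_{x\in\omega}\frac{f(x)-H_k(x)}{\lambda_k(x)}\qquad(k\ge1).$$

The quantities $S_k(\omega)$ and $R_k(\omega)$ require $f$ only at the points of $\omega$. For $k\ge2$ they involve the integral of a step function of $t$ with at most $2|\omega|$ steps.

Stage $k$ of the fit is run when layer $k$ is first entered. For given $f$ its result does not depend on the walk, so Theorem 3 applies. By Lemma 1,

$$\int M_k^-d\mu_k\le\delta_k\quad(k\ge0),\qquad\int D_k^-d\mu_k\le\|H_{k-1}-H_k\|_{\lambda_k}\le\delta_{k-1}+\delta_k\quad(k\ge1).$$

For $k=0$ we used $\frac12\|f-H_0\|_1\le\frac{\sqrt3}2\delta_0$. As $\delta_k\to0$, the generator is exact.

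*Cost.* Layer 0 costs one evaluation, and descents cost none. In layer $k\ge1$ there are three contributions to the expected cost.

The fit contributes at most $2^k\delta_{k-1}$. Each ascent into the layer adds at most $n_k$ new points on average, so ascents contribute at most $n_k\delta_{k-1}$. After a jump we evaluate $f$ on the whole new sample. By Theorem 3, formula (1) and Lemma 1, jumps contribute at most

$$\int|\omega|D_k^-\,d\mu_k\le n_k\int D_k^-d\mu_k+\|H_{k-1}-H_k\|_1\le2n_k(\delta_{k-1}+\delta_k).$$

The total for layer $k$ is at most $2^k(19\delta_{k-1}+12\delta_k)$. Layer $K+1$ is entered with probability at most $\delta_K$. Consequently

$$\mathrm E\min(N,2^K)\le1+\sum_{k=1}^K2^k(19\delta_{k-1}+12\delta_k)+2^K\delta_K\le1+50\sum_{k=0}^K2^k\delta_k,$$

and (5) completes the proof. □

Drawing the landing point of a jump does not involve $f$. Since $|D_k(\omega)|\le2^{1-k}|\omega|$, it can be done by rejection: add one uniform point of $G_k$ to a sample from $\mu_k$, and accept the result $\omega$ with probability $2^{k-1}D_k^-(\omega)/|\omega|$.

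### 3.3 Selecting the Fit

Each generator below is exact for all densities on its domain. The assumptions are needed only for the cost. We use the maximum norm on $\mathbb R^d$. By *interpolation of order $r$* on a cube we mean tensor product polynomial interpolation at $r^d$ equally spaced nodes, followed by taking the positive part. The result is replaced by 0 if one of the data is infinite. The Lebesgue constant of this interpolation depends only on $r$ and $d$, and taking the positive part does not increase the error.

#### 3.3.1 Smooth densities

For $s>0$ put $r=\lfloor s\rfloor+1$. The Hölder–Zygmund ball $\Lambda^s(B)$ consists of the continuous densities on $[0,1]^d$ whose $r$th differences satisfy $|\Delta_y^rf(x)|\le B|y|^s$ wherever they are defined.

THEOREM 5. *There is a generator, depending only on $d$ and $r$, such that uniformly on each $\Lambda^s(B)$*

$$\mathrm E\min(N,n)=\begin{cases}O(n^{1/2-s/d}),&s<d/2,\\ O(\log n),&s=d/2,\\ O(1),&s>d/2.\end{cases}$$

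*For $s>d/2$, a setup with $\nu$ evaluations reduces the expected cost per variate to $1+O(\nu^{1/2-s/d})$.*

PROOF. At stage $k$ cut the cube into $m^d$ equal cubes, $m=\lfloor2^{k/d}/r\rfloor$, and interpolate with order $r$ on each. Take $q_k=1$, and $h_k=0$ if $m=0$ or $k=0$.

By Whitney's inequality [Dekel and Leviatan 2004], on a cube of side $1/m$ the density is uniformly within $C_{d,r}Bm^{-s}$ of a polynomial of degree less than $r$. Thus $\|f-h_k\|_\infty=O(2^{-ks/d})$ once $m\ge1$, and $\varepsilon_k\le1$ before that. Now (2) gives $2^k\varepsilon_k=O(2^{k(1/2-s/d)})$, and Theorem 4 applies.

For the last claim let $K=\lfloor\log_2\nu\rfloor$. Compute $h_K$ in the setup and use it at all stages $k\le K$. Then

$$\sum_k2^k\varepsilon_k=O\Big(2^{-Ks/d}\sum_{k\le K}2^{k/2}+\sum_{k>K}2^{k(1/2-s/d)}\Big)=O(\nu^{1/2-s/d}).\qquad\square$$

#### 3.3.2 Poles at unknown positions

Because the fit may be adaptive, it can search for the poles itself.

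CONDITION 1. *There are a finite nonempty set $Z\subset[0,1]^d$, orders $a_z\in(0,d)$ and constants $c,C>0$ with the following properties. Off $Z$ the density is $2d+2$ times continuously differentiable, and*

$$|\partial^\alpha f(x)|\le C\sum_{z\in Z}|x-z|^{-a_z-|\alpha|}\qquad(|\alpha|\le2d+2).$$

*Near each $z\in Z$ we have $f(x)\ge c|x-z|^{-a_z}$, and $f(z)=\infty$.*

THEOREM 6. *There is a generator, depending only on $d$, for which $\mathrm EN<\infty$ whenever $f$ satisfies Condition 1.*

PROOF. We describe a fit with $O(m^{2d+1})$ evaluations. Stage $k$ uses the largest $m$ that its budget allows, or $h_k=0$ if there is none. We take $q_k=1$.

*Search.* Cut the unit cube into $m^d$ equal cubes and start a search at the center $c_0$ of each. For $j=0,\dots,m-1$ put $\rho_j=2^{-j}/m$. Cut the box $\{x\in[0,1]^d:|x-c_j|\le\rho_j\}$ into $m^d$ congruent boxes, and let $c_{j+1}$ be a center of these at which $f$ is largest. Let $Y$ be the set of end points $c_m$ of all searches.

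Suppose that $m$ is large and $|z-c_j|\le\rho_j$ for some $z\in Z$. One of the centers is within $\rho_j/m$ of $z$. All of them lie in a neighborhood of $z$ in which $f(x)$ is comparable to $|x-z|^{-a_z}$. Hence $|c_{j+1}-z|\le C'\rho_j/m\le\rho_{j+1}$. By induction every pole is within $2^{-m}/m$ of $Y$.

*Mesh.* Starting from the unit cube, split a dyadic cube of side $\ell$ if $\ell>2^{-m}$ and its distance from $Y$ is at most $m\ell$. There are $m$ generations, each with $O(m^{2d})$ cubes. Call a final cube *good* if its distance from $Y$ exceeds $m\ell$. Interpolate with order $r=2d+2$ on the good cubes and put $h_k=0$ on the others.

For large $m$ a good cube has distance at least $m\ell/2$ from $Z$. Taylor's formula then gives

$$|f(x)-h_k(x)|\le C''m^{-r}\sum_z|x-z|^{-a_z}$$

on the good cubes, and the sum is integrable. The other cubes have total volume $O(m^{2d}2^{-md})$. Since $f\in L^p$ for some $p>1$, their mass is exponentially small in $m$. Therefore

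$$\varepsilon_k\le\|f-h_k\|_1=O(m^{-2d-2})=O\big(2^{-k(2d+2)/(2d+1)}\big),$$

and $\sum_k2^k\varepsilon_k<\infty$. □

#### 3.3.3 Monotone densities

Call a density on $(0,\infty)^d$ *monotone* if it is nonincreasing in each coordinate. Poles and tails of power type are covered by the condition

$$\mathrm P\big(\max_i|\log X_i|>u\big)\le Ae^{-au}\qquad(u>0), \tag{6}$$

where $X$ has density $f$ and $A,a>0$.

THEOREM 7. *There is a generator, depending only on $d$, such that for all $A,a>0$ and uniformly over monotone densities satisfying (6), $\mathrm E\min(N,n)$ is $O(1)$ for $d=1$, $O(\log^3n)$ for $d=2$, and $O(n^{1/2-1/d}\log^2n)$ for $d\ge3$.*

PROOF. Let $m=\lfloor2^{k/d}\rfloor-1$, and take $h_k=0$ while $m<1$. Otherwise evaluate $f$ on the geometric product grid on $[e^{-k^2},e^{k^2}]^d$ with ratio $\rho=e^{2k^2/m}$. On each cell let $h_k$ and $\bar h_k$ be the smallest and the largest corner value, and let both vanish outside the grid.

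On the cells $f(\rho x)\le h_k(x)\le f(x)\le\bar h_k(x)\le f(x/\rho)$. Hence $\int(\bar h_k-h_k)\le\rho^d-\rho^{-d}$. Take $q_k$ proportional to $\bar h_k-h_k$, or arbitrary if this difference vanishes. Splitting $f-h_k$ into its parts outside and inside the grid gives

$$\varepsilon_k\le Ae^{-ak^2}+2^{-k/2}(\rho^d-\rho^{-d})=O(k^22^{-k/2-k/d})$$

for large $k$. For all $k$ we have $\varepsilon_k\le1$. Now apply Theorem 4. □

Up to the logarithmic factor, this error is the randomized integration rate known for bounded monotone functions [Papageorgiou 1993].

### 3.4 Performance Bounds

We now show that no other method can avoid the integration error. By Lemma 2 a generator must react to a small deficit of mass. It can do so only if it sometimes spends enough evaluations to notice the deficit.

LEMMA 8. *Let $g$ be a density and $L\ge64$ a power of two. Let $\psi_1,\dots,\psi_L\ge0$ have disjoint supports and common integral $w$, and assume $g_\sigma=g+\sum_i\sigma_i\psi_i\ge0$ for all $\sigma\in\{\pm1\}^L$. Suppose that on every $g_\sigma$ with $\int g_\sigma<1$ a generator makes infinitely many evaluations with probability at least $1-\int g_\sigma$.*

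*Run it on $g_\sigma$, with $\sigma$ uniform among the vectors of sum zero, and put $T=\mathrm E\min(N,L/4)$. Then for all integers $1\le t\le L/8$,*

$$\sqrt{2tw}\le\sqrt{\mathrm P(N>L/4)}+5t\sqrt T/L. \tag{7}$$

*In particular $T\ge L^{3/2}w/49$.*

PROOF. Let an evaluation in the support of $\psi_i$ reveal $\sigma_i$. Record the random numbers of the generator and the signs revealed by its first $\min(N,L/4)$ evaluations. This record determines whether $N>L/4$. Let $P$ be its law for $\sigma$ as in the statement, and $Q$ its law for $\sigma$ uniform among the vectors of sum $-2t$. By assumption $Q(N>L/4)\ge2tw$.

Suppose $j<L/4$ signs are known, $j_+$ of them positive. A new sign is positive with probability

$$p=\frac{L/2-j_+}{L-j}\ \text{ under }P,\qquad p'=p-\frac t{L-j}\ \text{ under }Q.$$

Here $1/8\le p'\le3/4$ and $|p-p'|\le4t/(3L)$. The Kullback–Leibler divergence of this step is at most $(p-p')^2/(p'(1-p'))\le25t^2/L^2$. The chain rule gives $\mathrm{KL}(P\|Q)\le25t^2T/L^2$. For every event $E$,

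$$\big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(P\|Q),$$

and (7) follows. Finally take $t=\lfloor\sqrt L\rfloor$ and use $\mathrm P(N>L/4)\le4T/L$. This gives $\sqrt L\,w\le49T/L$. □

THEOREM 9. *In the following statements $n$ is sufficiently large, and $c>0$ depends only on the class over which the supremum is taken.*

*(a) Let a generator be exact for all $C^\infty$ densities on $[0,1]^d$, and let $B>0$. If $s<d/2$, then*

$$\sup_{f\in\Lambda^s(B)}\mathrm E\min(N,n)\ge c\,n^{1/2-s/d}.$$

*If $s\le d/2$, then $\sup_{f\in\Lambda^s(B)}\mathrm EN=\infty$.*

*(b) Let $d\ge3$, and let a generator be exact for all bounded monotone densities supported in the unit cube. The supremum of $\mathrm E\min(N,n)$ over those bounded by 2 is at least $c\,n^{1/2-1/d}$.*

PROOF. Fix a nonzero $C^\infty$ function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. For $j\ge1$ and signs $\sigma_i$, $i\in\{0,\dots,2^j-1\}^d$, put

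$$\phi_j(x)=b\,2^{-js}\sum_i\sigma_i\psi(2^jx-i).$$

There are $L_j=2^{jd}$ bumps, each of mass $w_j=\gamma L_j^{-1-s/d}$, where $\gamma=b\int\psi$.

(a) We have $|\Delta_y^r\phi_j|\le Cb\,2^{-js}\min(1,2^j|y|)^r$. Since $0<s<r$, the sum of these bounds over $j$ is at most $C'b|y|^s$. Choose $b$ so small that $C'b\le B$ and $b\sum_j2^{-js}\le1/2$. Then $1$ plus any finite sum of distinct $\phi_j$ is positive and smooth. It belongs to $\Lambda^s(B)$ if the signs at each scale sum to zero.

If such a function has mass $1-\eta<1$, it can be completed to a $C^\infty$ density by a bump of mass $\eta$ in $(1/(2l),1/l)^d$, for any integer $l\ge1$. By Lemma 2 the hypothesis of Lemma 8 holds. Apply that lemma to $1+\phi_j$, with the largest $j$ such that $L_j/4\le n$. This proves the first claim, and the second for $s<d/2$.

Now let $s=d/2$, so that $w_j=\gamma L_j^{-3/2}$, and suppose that $\mathrm EN\le T_0$ on $\Lambda^s(B)$. Let $f=1+\phi_1+\dots+\phi_J$, with independent uniform sign vectors of sum zero. Condition on all scales other than $j$ and apply (7) with

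$$t=\lfloor u\sqrt{L_j}\rfloor,\qquad u=\gamma/(100T_0).$$

There is a $j_0$, independent of $J$, such that $1\le t\le L_j/8$ and $L_j\ge64$ for $j\ge j_0$. For these $j$ the left side of (7) is at least $\sqrt{u\gamma/L_j}$. The last term of (7) is at most half of this. Averaging over the other scales we obtain $\mathrm P(N>L_j/4)\ge u\gamma/(4L_j)$. Hence

$$T_0\ge\mathrm EN\ge\sum_{j=j_0}^J\frac{L_j-L_{j-1}}4\,\mathrm P(N>L_j/4)\ge(J-j_0+1)\frac{u\gamma}{32},$$

which is false for large $J$.

(b) Take $g(x)=3/2-(x_1+\dots+x_d)/d$ on the cube and $s=1$. For small $b$, every $g+\phi_j$ is monotone with values in $[1/4,2]$. A deficit $\eta$ can be filled by adding $\eta l^d\mathbf 1_{(0,1/l)^d}$, which preserves monotonicity. Lemmas 2 and 8 give the claim as before. □

Thus the orders in Theorem 5 are optimal for $s\ne d/2$, and bounded expected cost is attainable exactly when $s>d/2$. The densities in (b) satisfy (6) with $A=2d$ and $a=1$, so the exponent in Theorem 7 is optimal for $d\ge3$. If a bound for $f$ were guaranteed, plain rejection would have bounded expected cost on all classes in Theorem 9. The whole barrier is caused by the possibility of a peak that is not there.

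## 4. IMPLEMENTATION

### 4.1 The Algorithm

For the generator of Theorem 4 we have bounded only the number of evaluations of $f$. Theorem 3 also yields a short nonadaptive generator whose arithmetic is proportional to that number.

Regard $[0,1)^d$ as a torus. Let $v_k$ be $2^{-\lceil k/d\rceil}$ times the $i$th unit vector, where $i\equiv k\pmod d$. Define grids $\Gamma_0=\{0\}$ and $\Gamma_k=\Gamma_{k-1}\cup(\Gamma_{k-1}+v_k)$. The error of the shifted rectangle rule is

$$M_k(x)=2^{-k}\sum_{y\in\Gamma_k}f(x+y)-1.$$

**Algorithm 1** (Balancing on nested grids)

**Require:** Density $f$ on $[0,1)^d$ with integral one.
**Ensure:** Random variate with density $f$.

1. Generate $X$ uniformly. With probability $\min(1,f(X))$ **return** $X$.
2. **for** $k=1,2,\dots$: Set $Y\leftarrow X+v_k$ and compute $M_{k-1}(Y)$. With probability $\min\big(1,M_{k-1}^+(Y)/M_{k-1}^-(X)\big)$ go to Step 3.
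3. **for** $j=k-1,\dots,1$: Set $Y\leftarrow Y+v_j$ with probability $M_{j-1}^+(Y+v_j)\big/\big(M_{j-1}^+(Y)+M_{j-1}^+(Y+v_j)\big)$.
4. **return** $Y$.

THEOREM 10. *Algorithm 1 is exact for every density on $[0,1)^d$. For fixed $d$ it needs $O(N)$ arithmetic operations, and*

$$\mathrm P(N>2^k)=\tfrac12\int|M_k(x)|\,dx.$$

PROOF. Let layer $k$ consist of the cosets of $\Gamma_k$ with the uniform law. Let $U_k$ pass from a coset of $\Gamma_{k-1}$ to the coset of $\Gamma_k$ containing it, and let $V_k$ choose either half with probability $1/2$. Take $H_0=1$ and $D_k=0$. Then (3) holds, the balances are the functions $M_k$, and the walk is Algorithm 1.

Averaging over $\Gamma_k$ is a contraction of $L^1$, and it converges to the integral for continuous functions. Hence $\int|M_k|\to0$ (compare Jessen [1934]), and Theorem 3 gives exactness.

There are no jumps, so by induction the requests in layer $k$ have measure exactly $R_k\mu_k$. The event $N>2^k$ is an ascent from layer $k$, which has probability $\int M_k^-=\frac12\int|M_k|$. All averages can be stored in a binary tree with $N$ leaves. □

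### 4.2 Poles and Tails of Unknown Order

For a density on $(0,\infty)^d$ we run Algorithm 1 after the substitution

$$\log x_i=\sinh z_i,\qquad z_i=\frac1{1-u_i}-\frac1{u_i},\qquad u\in(0,1)^d,$$

in the spirit of Takahasi and Mori [1974]. The substitution has no parameters, and the resulting generator is exact for every density.

COROLLARY 1. *Suppose that the density $p$ of $(\log X_1,\dots,\log X_d)$ is $C^\infty$, and that for some $a>0$ and all $\alpha$,*

$$|\partial^\alpha p(t)|\le C_\alpha\prod_i(1+|t_i|)^{-1-a-\alpha_i}.$$

*Then all moments of $N$ are finite.*

PROOF. The density of $z$ is $p(\sinh z)\prod_i\cosh z_i$. By the chain rule each of its derivatives is $O(e^{-a\sum|z_i|})$. The derivatives of $z_i$ with respect to $u_i$ grow only polynomially in $|z_i|$. So the density of $u$ vanishes at the boundary with all its derivatives, and it is $C^\infty$ on the torus.

The error $|M_k|$ is bounded by the sum of the moduli of its Fourier coefficients at the nonzero points of $2^{\lfloor k/d\rfloor}\mathbb Z^d$. This sum decreases faster than any power of $2^{-k}$, and Theorem 10 applies. □

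The corollary covers the Gamma, Beta prime, F and Planck distributions used as test cases by Hörmann et al. [2007], for every order of the pole. It covers the Beta distribution after the map $x\mapsto x/(1-x)$. It also covers $f(x)=1/(\pi x(1+\log^2x))$, whose pole and tail are both of the kind that defeats their setup.

### 4.3 Hats That Are Not Guaranteed

The run-time comparison of hat and density can now be replaced by a procedure that is always correct, and its price can be determined.

COROLLARY 2. *For every candidate hat $h\ge0$ with area $A\in(1,\infty)$ there is a generator that is exact for all densities and has $\mathrm E\min(N,n)=O(\sqrt n)$ uniformly over the densities $f\le h$. For the constant hat $h=A$ on the unit cube, no generator that is exact for all $C^\infty$ densities achieves a smaller order.*

PROOF. Take $h_k=q_k=h/A$. If $f\le h$, then $\int(f-q_k)^2/q_k\le A-1$, so (2) and Theorem 4 give the upper bound. For the lower bound use $1+\phi_j$ from the proof of Theorem 9, with $s=0$ and $b=\min(A-1,1/2)$, and apply Lemmas 2 and 8. □

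A hat that is valid but not guaranteed is therefore not enough for bounded expected cost. By Theorem 5, smoothness $s>d/2$ that is present but not guaranteed is enough.

### 4.4 Numerical Aspects

All results assume exact arithmetic and an exactly known normalizing constant. If the function supplied has mass $1-\eta$, then (4) shows that our generators fail to halt with probability at least $\eta$. By Lemma 2 this holds for every generator that is exact for all densities. We have not analyzed rounding errors or measured running times. The constants in Sections 3.3 and 4.2 depend on the dimension and have not been optimized.

## 5. CONCLUSIONS

For normalized densities, the conditions of an automatic generator can be removed from its proof of correctness and confined to its cost. Balancing turns any adaptive control variate method into a generator that is exact for every density, and its expected number of evaluations is bounded by the summed integration errors. This gives finite expected cost for smoothness above $d/2$ and for power-type poles of unknown position and order under Condition 1. At smoothness $d/2$ or below, no generator that is exact for all smooth densities has bounded expected cost. We have not determined the exact growth of the truncated mean at $s=d/2$, nor whether bounded expected cost is possible for monotone densities satisfying (6) in dimension two.
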